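# A DEGREE LAW FOR UNBIASED CONTINUOUS MINIMAX METHODS, AND PERIOD-TWO EXACT SELECTION AT ISOLATED TAME EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which calm local minimax points can be stable for a continuous method that does not bias the stationary set. (i) Consider any deterministic continuous method, with finite-dimensional memory and derivatives of any order, whose fixed points become stationary along its schedule. If an isolated stationary point is stable for all late update maps on a common neighborhood, its Brouwer degree is $\pm1$, with a sign fixed by the method. Calm local minimax points take every integer degree, so vanishing anchors and growing timescale separation cannot stabilize them all in this sense. (ii) For games with a known smoothness constant, one continuous, memoryless, time-invariant first-order map attains this limit. Among isolated stationary points at which the game is tame (for example, analytic), it stabilizes exactly the calm local minimax points of degree one. (iii) In the same setting, alternating two such maps removes the degree restriction. The error is halved every two steps near each calm local minimax point and doubled at every step near each of the other points. Both maps fix exactly the stationary points. They come from an existence proof, and their number of gradient queries per step is finite but not uniformly bounded.

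## 1 INTRODUCTION

This paper concerns smooth zero-sum games

$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}} f(x,y)$$

and the *local minimax* (LM) points of Jin et al. (2020). An LM point is *calm* if the maximizer can answer a deviation of size $\delta$ by a move of size $O(\delta)$ (Ma et al., 2023).

Chae et al. (2023) asked for a first-order method that converges only to LM points. The VATT-EG paper (Anonymous) set the goal of *exact selection*: an iteration that preserves the stationary set, is asymptotically stable at calm LM points, and repels all other stationary points. It proposed to reach this goal with vanishing anchors and growing timescale separation.

Recent search procedures do converge only to LM points (Chen et al., 2026; Hu & Simchi-Levi, 2026). They rely on discontinuous tests, restarts or growing memory, and leave open the question about dynamics:

*Which calm local minimax points can be stable for a continuous method that comes to rest only at stationary points?*

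**The answer at isolated tame points.** For a time-invariant method that stabilizes at least one nondegenerate calm LM point, only points of Brouwer degree one can be stable. The same restriction binds a scheduled method if its late update maps must be stable on a common neighborhood. Already $f=3xy^2-x^3$ has a calm LM point of degree two.

Given a smoothness constant, there is no further restriction at isolated stationary points where the game is tame. One first-order map stabilizes exactly the calm LM points of degree one among them. Two maps used in alternation stabilize exactly the calm LM points, of every degree.

**Why degree, and why period two?** We show that the displacement field of an unbiased method is homotopic to a fixed function of the saddle field. Its index is therefore a fixed multiple of the degree, whereas stability forces index one.

The unwanted winding can, however, be confined to a cone with vertex at the equilibrium, and the map can contract outside that cone. If two maps place their cones on opposite sides, an orbit is contracted at least once in any two steps. The main work is to arrange this for all games at once, continuously, and with finitely many gradients per step.

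CONTRIBUTIONS

- **Obstruction.** A degree law for continuous, asymptotically unbiased methods of any order and any finite-dimensional memory (Theorem 5.5).
- **Exact selection.** On $L$-smooth games and at isolated tame stationary points, a time-invariant method attaining the law and a period-two method with exact selection (Theorem 5.6). No condition is placed on the Hessian. We make no claim of efficiency.
- **Technique.** A deformation to linear games, closed certificates for both optimality and its failure, and homotopy extension over the space of all $L$-smooth games.

## 2 RELATED WORK

*First-order dynamics.* Two-timescale descent-ascent selects strict LM points when $\nabla^2_{yy}f$ is invertible (Jin et al., 2020; Fiez & Ratliff, 2021). Extragradient variants reach some non-strict points (Chae et al., 2024; Kim & Kim, 2024). Theorem 5.5(1) of the VATT-EG paper asserts stability at all calm LM points. Section 7 gives a counterexample, and we use none of that paper's results.

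*Search-based selection.* Hu & Simchi-Levi (2026) treat calm LM points with invertible Hessian, using random comparisons and restarts. Chen et al. (2026) use a growing grid search. All its limits are LM points, and each LM point isolated among stationary points attracts a neighborhood, with no tameness assumption. Their theorem does not assert Lyapunov stability or a rate at degenerate points. We obtain stability, geometric contraction and geometric repulsion with continuous memoryless maps.

*Topological barriers.* For finite games, the index of a Nash dynamics equals a degree attached to the game, and this restricts stability (Demichelis & Germano, 2000; Demichelis & Ritzberger, 2003). This is the closest precedent for Lemma 5.2. Du (2026) proves a converse for generic symmetric two-player games, one game at a time. Milionis et al. (2023) and Soleymani et al. (2026) obstruct global convergence to equilibrium sets with nontrivial topology.

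*Time-varying stabilization.* Our two theorems parallel Brockett's (1983) obstruction to continuous static feedback and Coron's (1992) remedy by periodic feedback. Shugart & Altschuler (2025) use periodically negative stepsizes to make descent-ascent converge.

## 3 PRELIMINARIES: CALM LOCAL MINIMAX POINTS AND DEGREE

Let $d_x,d_y\ge1$, $n=d_x+d_y$ and $z=(x,y)$. Write $|\cdot|$ for the Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^n$. The saddle field is $F=F_f=(\nabla_xf,-\nabla_yf)$.

Let $\mathcal G_L$ be the set of games with $L$-Lipschitz gradient, modulo constants, with the metric

$$d(f,g)=\sup_z\frac{|\nabla f(z)-\nabla g(z)|}{1+|z|^2}.$$

By Arzelà–Ascoli, its closed bounded subsets are compact. Give $X=\mathcal G_L\times\mathbb R^n$ the sum metric, and let $\Sigma=\{(f,z)\in X:F_f(z)=0\}$.

At a point $z^\star$, put $\phi(u,v)=f(x^\star+u,y^\star+v)-f(z^\star)$ and

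$$\nu(r)=\max_{|v|\le r}\phi(0,v),\qquad \Psi(r,\rho)=\min_{|u|=r}\ \max_{|v|\le\rho}\phi(u,v).$$

**Definition 3.1** (Calm local minimax point). *The point $z^\star$ is calm LM if, for some positive integer $N$,*

$$\nu(r)=0\quad\text{and}\quad\Psi(r,Nr)\ge0\qquad\text{for all }0<r\le1/N.\tag{$G_N$}$$

This is the definition of Jin et al. (2020) with response radius $N\delta$. Such points are stationary.

**Definition 3.2** (Degree and tameness). *A stationary point $z^\star$ is isolated if it is an isolated zero of $F$. Its degree $\deg(z^\star)$ is the degree of the map $\mathbb S\to\mathbb R^n\setminus\{0\}$, $\xi\mapsto F(z^\star+r\xi)$, for small $r>0$. It is tame if the restriction of $f$ to some closed ball around it is globally subanalytic.*

Analytic and semialgebraic games are tame at every stationary point. If $DF(z^\star)$ is invertible, then $\deg(z^\star)=\operatorname{sign}\det DF(z^\star)$. Isolation is necessary for asymptotic stability under any method that fixes all stationary points.

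Besides elementary degree theory, we use four classical results.

- **(T1) Mod $p$ theorem** (Zabreiko & Krasnosel'skii, 1971; Steinlein, 1972). Let $T$ be a continuous self-map of a Euclidean space, $U$ a bounded open set and $p$ a prime. Suppose $T^p$ has no fixed point on $\partial U$, and $T$ maps the fixed points of $T^p$ in $U$ into $U$. Then $\deg(I-T^p,U)\equiv\deg(I-T,U)\pmod p$.
- **(T2) Hopf's theorem.** Two maps $\mathbb S\to\mathbb R^n\setminus\{0\}$ of equal degree are homotopic.
- **(T3) Borsuk's homotopy extension theorem** (see Granas & Dugundji, 2003). Let $H$ be closed in a metric space $\Omega$. If two maps $H\to\mathbb R^n\setminus\{0\}$ are homotopic and one extends to a map $\Omega\to\mathbb R^n\setminus\{0\}$, so does the other.
- **(T4) Power growth** (van den Dries & Miller, 1996). Globally subanalytic functions are closed under first-order definitions, including differentiation and taking extrema. Such a function of $r>0$ either vanishes for all small $r$ or is asymptotic to $cr^a$ as $r\downarrow0$, with $c\ne0$ and $a\in\mathbb Q$.

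## 4 ALGORITHMS: UNBIASED SCHEDULES AND PERIOD TWO

Let $\mathcal C$ be a class of $C^1$ games closed under scaling and tilting:

$$f\mapsto f_{t,q}:=tf+\langle q_x,x\rangle-\langle q_y,y\rangle,\qquad t\in[0,1],\ q\in\mathbb R^n.$$

The saddle field of $f_{t,q}$ is $tF+q$. Examples of such classes are $\mathcal G_L$ and the polynomials of degree at most three.

A *method* assigns to each stage $k$ and each $f\in\mathcal C$ a self-map $T_{k,f}$ of $\mathbb R^n\times\mathbb R^{d_w}$, where $d_w\ge0$. The state is $\zeta=(z,w)$. The memory $w$ is measured so that it vanishes at rest; it may be a momentum, or the difference of two iterates. Access to $f$ is unrestricted.

**Assumption 4.1** (Continuity). *For each $f$ and $k$, the map $(t,q,\zeta)\mapsto T_{k,f_{t,q}}(\zeta)$ is continuous.*

**Assumption 4.2** (No asymptotic bias). *Fix $f$ and a compact set of triples $(t,q,\zeta)$ on which $(tF(z)+q,\,w)\ne0$. For all large $k$, no triple in this set satisfies $T_{k,f_{t,q}}(\zeta)=\zeta$.*

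**Definition 4.3** (Practical stability). *Let $B_R$ be the open ball of radius $R$ about $(z^\star,0)$. The point $z^\star$ is practically stable if there are arbitrarily small $R>0$ such that, for every sufficiently large $k$,*

$$T_{k,f}^{\,j}(\overline B_R)\subset B_R\qquad\text{for all sufficiently large }j.$$

Thus a run that starts in the ball ends in it, provided the schedule lingers long enough at a late stage. The definition concerns the frozen maps $T_{k,f}$, and the ball does not depend on $k$.

**Remarks.** (i) For a time-invariant method, Assumption 4.2 says that fixed points satisfy $F(z)=0$ and $w=0$. Asymptotic stability then implies practical stability, because small closed balls are attracted uniformly. Examples include descent-ascent and its optimistic and heavy-ball variants. They also include every update $z-P_f(z)F(z)$ with a continuous invertible preconditioner, which may use derivatives of any order.

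(ii) VATT-EG is the iteration

$$\hat z=z-\eta_k\big(\Lambda_kF(z)+\Gamma_kz\big),\qquad z^+=z-\eta_k\big(\Lambda_kF(\hat z)+\Gamma_kz\big),$$

where $\Lambda_k=\operatorname{diag}(\tau_k^{-1}I,I)$ and $\Gamma_k=\operatorname{diag}(\gamma_kI,\beta_kI)$. At a fixed point, $\hat z-z=\eta_k\Lambda_k(F(\hat z)-F(z))$. On $\mathcal G_L$, with $\eta_kL<1$ and $\tau_k\ge1$, this forces $\hat z=z$ and $F(z)=-(\tau_k\gamma_kx,\beta_ky)$. Both assumptions therefore hold if also $\tau_k\gamma_k\to0$ and $\beta_k\to0$, as in the schedule recommended for VATT-EG.

**The period-two method.** Call $V:X\to\mathbb R^n$ *first-order* if $V(f,z)$ is determined by $z$, by $\nabla f(z)$, and by finitely many further gradients at points chosen from $(z,\nabla f(z))$. We construct two such maps $V^+$ and $V^-$. With a stepsize $\theta\in[0.99,1]$, the method is

$$T^\pm(z)=z-\theta V^\pm(f,z),\qquad z_{2j+1}=T^+(z_{2j}),\qquad z_{2j+2}=T^-(z_{2j+1}).\tag{1}$$

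## 5 MAIN RESULTS

The first two lemmas give the obstruction and the next two give the construction. Appendices A–D prove them in order.

**Lemma 5.1** (Degrees of calm LM points). *A calm LM point of a $C^2$ game with invertible Hessian has degree one. For every integer $m$, some polynomial game has an isolated stationary point that is calm LM and has degree $m$.*

**Lemma 5.2** (Index formula). *Under Assumptions 4.1–4.2 there are integers $m_k$, defined for large $k$ and depending only on the method, with the following property. If $z^\star$ is the only stationary point of $f\in\mathcal C$ with $|z-z^\star|\le R$, then for all large $k$*

$$\deg(I-T_{k,f},B_R)=m_k\deg(z^\star).\tag{2}$$

**Lemma 5.3** (Compact certificates). *There are compact sets $K_1,K_2,\ldots\subset\Sigma$, radii $r_j>0$ and continuous maps $g_j:\mathbb S\to\mathbb R^n\setminus\{0\}$ such that:*

1. *For $(f,z)\in K_j$, the point $z$ is the only zero of $F_f$ in the closed ball of radius $r_j$ about $z$.*
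2. *For $(f,z)\in K_j$ and $\xi\in\mathbb S$, the segment from $F_f(z+r_j\xi)$ to $g_j(\xi)$ avoids $0$.*
3. *Either every pair in $K_j$ is calm LM, or none is.*
4. *Every pair $(f,z)\in\Sigma$ with $z$ isolated and tame lies in some $K_j$.*

**Lemma 5.4** (Simultaneous realization). *Let $\omega_j:\mathbb S\to\mathbb R^n\setminus\{0\}$ be continuous, with $|\omega_j|\le4$ and $\deg\omega_j=\deg g_j$. There is a continuous first-order map $V$ that vanishes exactly on $\Sigma$, is locally Lipschitz in $z$ off the stationary set, and has the following property. If $j$ is the first index with $(f,z)\in K_j$, then for all small $h\neq0$*

$$\big|V(f,z+h)-|h|\,\omega_j(h/|h|)\big|\le|h|/100.\tag{3}$$

**Theorem 5.5** (Degree law). *Under Assumptions 4.1–4.2:*

1. One admissible degree. *All practically stable isolated stationary points, over all games in $\mathcal C$, have the same degree, which is $+1$ or $-1$. It is $+1$ if one of them is a calm LM point of a $C^2$ game with invertible Hessian.*
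2. A cubic out of reach. *For all $d_x,d_y\ge1$, the origin is an isolated stationary point and a calm LM point of*
$$3x_1y_1^2-x_1^3+\sum_{i\ge2}x_i^2-\sum_{i\ge2}y_i^2 .$$
*It is not practically stable for any game in $\mathcal C$ that agrees near the origin with a positive multiple of this cubic.*

**Theorem 5.6** (Exact first-order selection at isolated tame points). *Fix $L>0$, $d_x$ and $d_y$. There are continuous first-order maps $V^\pm$, vanishing exactly on $\Sigma$, for which the maps in (1) have the following properties. In parts 1–3, $f\in\mathcal G_L$ and $\theta\in[0.99,1]$ are arbitrary, and $z^\star$ is any isolated tame stationary point of $f$.*

1. Stability at calm LM points. *If $z^\star$ is calm LM, then for all $z$ near $z^\star$,*
$$|T^\pm z-z^\star|\le2|z-z^\star|,\qquad|T^\mp T^\pm z-z^\star|\le\tfrac12|z-z^\star|.$$
2. Repulsion otherwise. *If $z^\star$ is not calm LM, then $|T^\pm z-z^\star|\ge2|z-z^\star|$ for all $z$ near $z^\star$. Hence $z^\star$ is asymptotically stable for (1) if and only if it is calm LM.*
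3. The degree law is attained. *Under $T^+$ alone, $z^\star$ is asymptotically stable if and only if it is calm LM and has degree one. If it is calm LM of another degree, it still attracts a nonempty open set.*
4. Avoidance from almost every start. *Fix $f\in\mathcal G_L$. For all but countably many $\theta$ and Lebesgue-almost every $z_0$, neither (1) nor the iteration of $T^+$ converges to an isolated tame stationary point that is not calm LM. If all stationary points of $f$ are isolated and tame, every such run that converges has a calm LM limit.*

**Proof idea.** A ball that is eventually mapped into itself has index one, so (2) gives Theorem 5.5 (Appendix B). For Theorem 5.6 we choose a local model of the correct degree on each $K_j$. The model is expanding at non-optimal points and contracting outside a cone at calm LM points. Lemma 5.4 then realizes all the models at once (Appendix E).

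## 6 DISCUSSION AND EXTENSIONS

**Why minimization has no such gap.** A local minimizer that is an isolated critical point has degree one (Amann, 1982). For analytic objectives, the stable equilibria of gradient flow are exactly the local minimizers (Absil & Kurdyka, 2006). By Lemma 5.1, calm minimax optimality imposes no constraint on the degree once the Hessian may be singular.

**Two-cycles are unavoidable.** The composite $T^-T^+$ is continuous and time-invariant, and it stabilizes points of degree two. By Theorem 5.5 it has a nonstationary fixed point on some game.

**Smoothness cannot replace tameness in parts 1–2.** Take $d_x=d_y=1$. For $j\ge1$, choose nonzero smooth bumps $b_j\ge0$ supported in $(2^{-j-1},2^{-j})$, with $\|b_j\|_{C^{j+2}}\le2^{-j}$. For $s\in\{0,1\}^{\mathbb N}$, put

$$f_s=\tfrac L3\Big(xy+\sum_js_jb_j(y)\Big).$$

These are $C^\infty$ games in $\mathcal G_L$, depending continuously on $s$. The origin is their only stationary point, and it is calm LM exactly when $s$ has finite support. This class of sequences and its complement are both dense.

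Suppose continuous maps satisfied parts 1–2 for every $f_s$. For each $N$, consider the set of $s$ for which $|T^-T^+z|\le|z|/2$ on $|z|\le1/N$, and the set for which $|T^-T^+z|\ge2|z|$ there. These closed sets cover $\{0,1\}^{\mathbb N}$. Each lies within one of the two classes, so each is nowhere dense. This contradicts Baire's theorem.

**Global convergence cannot be added.** Let $T$ be continuous on $X$, for instance the composite over one period, and suppose it stabilizes every isolated tame calm LM point. Choose a smooth $f\in\mathcal G_{L/2}$ with a strict LM point outside the closed unit ball. On that ball, let $f$ be a positive multiple of $x_1y_1+\sum_{i\ge2}x_i^2-\sum_{i\ge2}y_i^2$.

There are a ball $B$ about $0$ and an integer $j\geq1$ with $T^j(\overline B)\subset B$ and $T^i(\overline B)\subset B_{1/2}$ for $0\le i\le j$. These inclusions and the strict LM point persist for $f+\delta y_1^2$ with small $\delta>0$. Orbits from $B$ then remain in $B_{1/2}$. The only stationary point in its closure is the origin, which is no longer LM. Hsieh et al. (2021) exhibit related failures on almost bilinear games.

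**Cost.** We prove that $V^\pm$ exist, but give no procedure for computing the polynomials that define them. The number of queries may grow without bound as the gradient tends to zero. Whether a bounded number per step suffices remains open.

## 7 WORKED EXAMPLES

**A calm LM point that a tilt erases.** Let

$$f=x_1y-x_2y^2+x_2^3,\qquad F=(y,\ 3x_2^2-y^2,\ 2x_2y-x_1).$$

We have $f(0,y)=0$, and one of the responses $y=\pm x_2$ gives $f=|x_1x_2|$. So the unique stationary point, the origin, is calm LM. For $\epsilon>0$, the game $f+\epsilon x_2$ has no stationary point. The degree is therefore zero.

**Actual runs of VATT-EG.** Translate this game so that its equilibrium is $z^\star=(0,1,0)$. There $\nabla^2_{xx}f=0$ and $\nabla^2_{yy}f=0$, so the second-order conditions of the VATT-EG paper hold. The line $x_1=y=0$ is invariant, and on it

$$x_2^+=(1-\eta_k\gamma_k)x_2-\frac{3\eta_k}{\tau_k}(\hat x_2-1)^2\le(1-\eta_k\gamma_k)x_2 .$$

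Take any schedule with $0<\eta_k\gamma_k\le1$. A run started at $z^\star$ at stage $K$ satisfies $x_2\le1-\eta_K\gamma_K$ at all later steps, so it does not converge to $z^\star$. This contradicts Theorem 5.5(1) of that paper.

**Calmness matters in Lemma 5.1.** Let

$$f=x_1y_1+x_2y_2-x_3^2+2x_3(y_1^2-y_2^2)-y_1^4-y_2^4.$$

Then $f(0,y)\le0$. With a suitable sign, the response $y=(\pm\sqrt{x_3},0)$ for $x_3\ge0$, or $y=(0,\pm\sqrt{-x_3})$ for $x_3<0$, gives $f\ge0$. The origin is thus LM with response radius $\sqrt\delta$. Its Hessian is invertible, but $\det DF(0)=-2$, so its degree is $-1$.

## REFERENCES

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55, 2006.

H. Amann. A note on degree theory for gradient mappings. *Proc. AMS*, 85, 1982.

Anonymous. VATT-EG: Vanishingly-anchored two-timescale extragradient. Manuscript.

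R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 1983.

J. Chae, K. Kim, and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.

Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*, 5, 1992.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22, 1994.

S. Demichelis and F. Germano. On the indices of zeros of Nash fields. *J. Econ. Theory*, 94, 2000.

S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *J. Econ. Theory*, 113, 2003.

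L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

S. Du. A note on learnable Nash equilibrium. arXiv:2606.22701, 2026.

T. Fiez and L. J. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.

A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, 2003.

Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

K. Kim and D. Kim. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. *ICML*, 2024.

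X. Ma, W. Yao, J. J. Ye, and J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. arXiv:2306.17443, 2023.

J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 120, 2023.

A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. Preprint, 2025.

H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.

A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

H. Steinlein. Ein Satz über den Leray-Schauderschen Abbildungsgrad. *Math. Z.*, 126, 1972.

P. P. Zabreiko and M. A. Krasnosel'skii. Iterations of operators and fixed points. *Dokl. Akad. Nauk SSSR*, 196, 1971.

# A  DEGREES OF CALM LM POINTS (PROOF OF LEMMA 5.1)

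**Invertible Hessian.** Let $Q(u,v)$ be the Hessian quadratic form at $z^\star$. Divide the inequalities in $(G_N)$ by $r^2$ and let $r\downarrow0$. This gives $Q(0,v)\le0$ for all $v$. By compactness it also gives, for each unit vector $u$, some $v$ with $|v|\le N$ and $Q(u,v)\ge0$.

For $\epsilon>0$, set $Q_\epsilon=Q+\epsilon\big((N^2+1)|u|^2-|v|^2\big)$. Its $vv$ block $B_\epsilon$ is negative definite. Its Schur complement $S_\epsilon$ is positive definite, because $\max_vQ_\epsilon(u,v)\ge\epsilon$ for unit $u$. The corresponding saddle Jacobian has determinant $\det(-B_\epsilon)\det S_\epsilon>0$. Letting $\epsilon\downarrow0$ gives $\det DF(z^\star)\ge0$, and invertibility makes the inequality strict.

**Degree $m\ge1$.** Let $f=\operatorname{Im}(y+ix)^{m+1}$ on $\mathbb R\times\mathbb R$. Then $f(0,y)=0$, and $f(x,y)=0$ for $y=|x|\cot\frac{\pi}{m+1}$. So the origin is calm LM. In complex notation,

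$$F=f_x-if_y=(m+1)(-i)^m(x+iy)^m,$$

which has an isolated zero of degree $m$. For $m=2$, the game is $3xy^2-x^3$.

**Degree $m\le0$.** Put $j=1-m$ and $x'=(x_2,x_3)$, and let

$$f=x_1y+|x'|^2y^2+p(x'),\qquad p(x')=|x'|^4\operatorname{Re}(x_2+ix_3)^j.$$

Again $f(0,y)=0$. For $|x'|\le1$, the response $y=\pm|x'|$ with $x_1y\ge0$ gives $f\ge|x'|^4+p\ge0$. So the origin is calm LM.

In polar coordinates,

$$\nabla p=r^{3+j}e^{i\vartheta}\big((4+j)\cos j\vartheta-ij\sin j\vartheta\big).$$

This vanishes only at $r=0$ and has winding number $1-j=m$.

Multiply the term $|x'|^2y^2$ by a parameter in $[0,1]$. For every parameter value, stationarity forces $y=0$, then $x_1=0$ and $x'=0$. At parameter zero, the field is the product of the rotation $(x_1,y)\mapsto(y,-x_1)$ and $\nabla p$. Homotopy invariance gives degree $m$. $\square$

# B  THE INDEX FORMULA (PROOFS OF LEMMA 5.2 AND THEOREM 5.5)

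*Proof of Lemma 5.2.* The linear game $\ell_q=f_{0,q}$ does not depend on $f$. On the unit sphere of $\mathbb R^n\times\mathbb R^{d_w}$, define

$$\Theta_k(q,w)=(0,w)-T_{k,\ell_q}(0,w).$$

By Assumptions 4.1–4.2, this map is continuous and, for large $k$, nowhere zero. Let $m_k$ be its degree.

For $\zeta=(z,w)\in\partial B_R$, the vector $G(\zeta)=(F(z),w)$ is nonzero. By the product formula, $\deg(G,B_R)=\deg(z^\star)$. Move the triple $(1,0,\zeta)$ along three successive paths:

$$
\begin{aligned}
&\big(t,\ (1-t)F(z),\ (z,w)\big), && t:1\to0,\\
&\big(0,\ F(z),\ (sz,w)\big), && s:1\to0,\\
&\big(0,\ cF(z),\ (0,cw)\big), && c:1\to1/|G(\zeta)|.
\end{aligned}
$$

Along each path, the saddle field at the current point and the memory together form a positive multiple of $G(\zeta)$. As $\zeta$ ranges over $\partial B_R$, the triples fill a compact set to which Assumption 4.2 applies. For large $k$, the displacement $I-T_k$ is therefore nonzero on this whole set.

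The paths thus give a homotopy without zeros from $(I-T_{k,f})|_{\partial B_R}$ to $\Theta_k\circ(G/|G|)$. Degrees multiply under composition, which proves (2). $\square$

*Proof of Theorem 5.5.* Let $z^\star$ be isolated and practically stable. Choose $R$ as in Definition 4.3, small enough for Lemma 5.2. Fix a large $k$ and write $T=T_{k,f}$.

For each large prime $p$ we have $T^p(\overline B_R)\subset B_R$, so $\deg(I-T^p,B_R)=1$. If $\zeta\in B_R$ and $T^p\zeta=\zeta$, then $T\zeta=T^{p+1}\zeta\in B_R$. By (T1), $\deg(I-T,B_R)$ is congruent to $1$ modulo every large prime, and hence equals $1$.

Now (2) gives $m_k=\deg(z^\star)=\pm1$ for all large $k$. Since $m_k$ is independent of the game, all such points have the same degree. Lemma 5.1 supplies the last claim of part 1.

For part 2, the saddle field is the product of the degree-two planar field of Appendix A and a positive multiple of the identity. Its degree is two. The cubic is nonpositive at $x=0$, and the response $y=(|x_1|/\sqrt3,0,\dots,0)$ makes it nonnegative. So the origin is calm LM, and part 1 excludes its practical stability. $\square$

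# C  CLOSED CERTIFICATES (PROOF OF LEMMA 5.3)

We cover both optimality and its failure by countably many closed sets. The same kind of separation underlies the testing criterion of Dembo & Peres (1994).

For $N\ge2$, consider $(G_N)$ and the following two conditions on $(f,z)\in\Sigma$:

$$|F_f(z+h)|\ge|h|^N\qquad\text{for all }|h|\le1/N,\tag{$I_N$}$$

$$\nu(r)\ge r^N\quad\text{or}\quad\Psi(r,r^{1-1/N})\le-r^N\qquad\text{for each }0<r\le1/N.\tag{$E_N$}$$

For fixed radii, $\nu$ and $\Psi$ are continuous in $(f,z)$. All three conditions therefore define closed subsets of $X$. Each condition becomes weaker as $N$ grows, since $\Psi$ is nondecreasing in its second argument.

Condition $(E_N)$ is incompatible with every $(G_M)$. Indeed, for small $r$ we have $Mr\le r^{1-1/N}$, so $(G_M)$ gives $\nu(r)=0$ and $\Psi(r,r^{1-1/N})\ge0$.

**Every isolated tame point has a certificate.** Let $z$ be such a point. The function $r\mapsto\min_{|h|=r}|F(z+h)|$ is positive for small $r$. By (T4), $(I_N)$ holds for large $N$. If $z$ is calm LM, so does $(G_N)$.

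Suppose $z$ is not calm LM. The function $\nu$ is nonnegative and nondecreasing. If it is positive for all small $r$, then (T4) gives $(E_N)$ for large $N$.

Otherwise $\nu$ vanishes near $0$. Fix a small $r_0>0$. Let $\kappa(r)$ be the least $\rho\in[0,r_0]$ with $\Psi(r,\rho)\ge0$, and set $\kappa(r)=r_0$ if there is none. If $\kappa(r)=O(r)$, then $z$ would be calm LM. So (T4) gives $\kappa(r)\sim cr^a$ with $c>0$ and $0\le a<1$.

Choose a rational $b\in(a,1)$. For small $r$ we have $r^b<\kappa(r)$, and hence $\Psi(r,r^b)<0$. Applying (T4) once more, for large $N$ and $0<r\le1/N$,

$$\Psi(r,r^{1-1/N})\le\Psi(r,r^b)\le-r^N.$$

Thus $(E_N)$ holds.

**Subdivision.** Consider the closed set defined by $(I_N)$ together with one of $(G_N)$ and $(E_N)$. On it, the function $\xi\mapsto F_f(z+\xi/N)$ on $\mathbb S$ depends continuously on $(f,z)$ in the uniform norm, and its values have length at least $N^{-N}$.

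The space $X$ is locally compact and separable. We can therefore cover this closed set by countably many nonempty compact subsets, on each of which that function varies by less than $N^{-N}$.

Enumerate all these pieces, over all $N$ and both types, as $K_1,K_2,\dots$. Put $r_j=1/N$, and let $g_j$ be the function belonging to any one pair in $K_j$. All four claims follow. $\square$

# D  ONE MAP FOR ALL GAMES (PROOF OF LEMMA 5.4)

Let $\Omega=X\setminus\Sigma$, which is open in $X$.

**Step 1: Disjoint punctured neighborhoods.** For $a=(f,z)\in K_j$, set

$$\rho_j(a)=\min\big\{r_j/3,\ 1/j,\ \operatorname{dist}(a,K_1\cup\dots\cup K_{j-1})\big\},$$

with distance $+\infty$ to the empty set. This function is continuous. It is positive exactly when $j$ is the first index with $a\in K_j$.

Define the compact set $D_j=\{(a,h):a\in K_j,\ |h|\le\rho_j(a)\}$ and the map $\iota(a,h)=(f,z+h)$.

Suppose $((f,z),h)\in D_i$ and $((f,z'),h')\in D_j$ have the same image. Then $|z-z'|\le r_i/3+r_j/3\le\max\{r_i,r_j\}$. Both points are stationary, so Lemma 5.3(1) gives $z=z'$ and $h=h'$. Taking $i=j$ shows that $\iota$ is a homeomorphism from $D_j$ onto its image. If $i<j$, then $\rho_j(f,z)=0$, so $h=0$.

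Consequently the sets

$$H_j=\iota(D_j)\cap\Omega=\iota\big(\{(a,h)\in D_j:h\ne0\}\big)$$

are pairwise disjoint and closed in $\Omega$. They form a locally finite family in $\Omega$, because $H_j$ lies within $1/j$ of $\Sigma$. So $H=\bigcup_jH_j$ is closed in $\Omega$, and each $H_j$ is open in $H$. The formula

$$W(\iota(a,h))=|h|\,\omega_j(h/|h|)\qquad\text{on }H_j$$

defines a continuous map $W:H\to\mathbb R^n\setminus\{0\}$.

**Step 2: Extending the direction.** On $H_j$, write $\xi=h/|h|$ and deform

$$F_f(z+h)\ \simeq\ F_f(z+r_j\xi)\ \simeq\ g_j(\xi)\ \simeq\ |h|\,\omega_j(\xi).$$

The first homotopy moves $h$ radially and has no zeros by Lemma 5.3(1). The second follows the segment in Lemma 5.3(2). The third comes from (T2), followed by a positive rescaling.

Together these give a homotopy on $H$ between $(f,z)\mapsto F_f(z)$ and $W$. The former map is continuous and nonzero on all of $\Omega$. By (T3), $W$ has a continuous extension $\widetilde W:\Omega\to\mathbb R^n\setminus\{0\}$.

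**Step 3: Extending the length.** The set $H\cup\Sigma$ is closed in $X$. We claim that the function equal to $|W|$ on $H$ and to $0$ on $\Sigma$ is continuous.

Only continuity at $\Sigma$ needs proof. Let $\iota(a_i,h_i)\in H_{j_i}$ converge to a point of $\Sigma$. After passing to a subsequence, either $j_i\to\infty$ or $j_i$ is constant. In the first case $|h_i|\le1/j_i\to0$. In the second, the limit lies in the compact set $\iota(D_j)$ and has $h=0$, so $h_i\to0$ by continuity of $\iota^{-1}$. Since $|W|\le4|h_i|$, the claim follows.

Extend this function to a nonnegative continuous function on $X$ by Tietze's theorem, and add $\operatorname{dist}(\cdot,H\cup\Sigma)$. The resulting function $\lambda$ equals $|W|$ on $H$ and vanishes exactly on $\Sigma$. Put

$$V_0=\lambda\widetilde W/|\widetilde W|\ \text{ on }\Omega,\qquad V_0=0\ \text{ on }\Sigma.$$

Then $V_0$ is continuous, equals $W$ on $H$, and vanishes exactly on $\Sigma$.

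**Step 4: Finitely many gradients.** Fix a dense sequence $q_1,q_2,\dots$ in $\mathbb R^n$. For each integer $R\ge2$, the set

$$A_R=\{(f,z)\in X:\ |z|\le R,\ 1/R\le|\nabla f(z)|\le R\}$$

is closed and bounded, hence compact, and it lies in $\Omega$. The coordinates of $z$ and of the vectors $\nabla f(q_i)$ are continuous and separate its points. By Stone–Weierstrass there is a vector polynomial $P_R$ in finitely many of them with

$$|P_R-V_0|\le\tfrac1{400}\min_{A_R}|V_0|\qquad\text{on }A_R.$$

Take a smooth, locally finite partition of unity $(\chi_R)$ on $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$, with $\chi_R$ supported in $\{(z,v):|z|<R,\ 1/R<|v|<R\}$. Set

$$V(f,z)=\sum_R\chi_R\big(z,\nabla f(z)\big)\,P_R(f,z)\ \text{ on }\Omega,\qquad V=0\ \text{ on }\Sigma.$$

The pair $(z,\nabla f(z))$ determines the finitely many active terms, and hence the gradients to query. So $V$ is first-order. It is continuous on $\Omega$ and locally Lipschitz in $z$ there.

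By convexity, $|V-V_0|\le|V_0|/400$. Hence $V$ is continuous at $\Sigma$ and has no zero in $\Omega$. On $H_j$ we have $|V_0|=|W|\le4|h|$, which gives (3). $\square$

# E  PERIOD-TWO SELECTION (PROOF OF THEOREM 5.6)

**Step 1: Local models.** If $K_j$ contains no calm LM pair, let $\omega_j^\pm=4g_j/|g_j|$.

Otherwise put $m=\deg g_j$. By Lemma 5.3, this is the degree of every point in $K_j$. Fix orthonormal vectors $e,e'\in\mathbb R^n$ and let $s(\xi)=\xi-e'/4$. This map is nonzero on $\mathbb S$ and has degree one. If $m=1$, take $\omega_j^\pm=s$.

If $m\ne1$, modify $s$ inside the cap $\{\xi:\pm e\cdot\xi>3/4\}$ to obtain a nowhere-zero map $s^\pm$ of degree $m$. This is possible because $n\ge2$: pinch off a sphere inside the cap and map it with degree $m-1$. Choose a continuous function $\alpha^\pm:\mathbb S\to(0,1]$ that equals $1$ where $\pm e\cdot\xi\le1/2$ and satisfies $\alpha^\pm|s^\pm|\le1/4$ on the cap. Take $\omega_j^\pm=\alpha^\pm s^\pm$.

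In all cases, $|\omega_j^\pm|\le4$ and $\deg\omega_j^\pm=\deg g_j$. Apply Lemma 5.4 twice to obtain $V^+$ and $V^-$.

Let $z^\star$ be an isolated tame stationary point of $f$, and let $j$ be the first index with $(f,z^\star)\in K_j$. Put $M^\pm(h)=h-|h|\,\omega_j^\pm(h/|h|)$. By (3) and $\theta\in[0.99,1]$, for small $h\ne0$,

$$\big|T^\pm(z^\star+h)-z^\star-M^\pm(h)\big|\le\Big(\frac1{100}+\frac4{100}\Big)|h|=\frac{|h|}{20}.\tag{4}$$

**Step 2: Repulsion.** If $z^\star$ is not calm LM, then $|M^\pm(h)|\ge3|h|$. With (4), this proves the inequality in part 2.

**Step 3: Contraction in two steps.** Let $z^\star$ be calm LM. We claim that

$$|M^\pm(h)|\le\tfrac54|h|,\qquad\pm e\cdot M^\pm(h)\ge0,\tag{5}$$

$$M^\pm(h)=\tfrac14|h|\,e'\quad\text{whenever }\pm e\cdot h\le\tfrac12|h|.\tag{6}$$

If $m=1$, the identity in (6) holds for every $h$, and (5) follows.

If $m\ne1$ and $h/|h|$ is outside the cap, then $M^\pm(h)=(1-\alpha^\pm)h+\alpha^\pm|h|e'/4$. Moreover, $\alpha^\pm<1$ only where $\pm e\cdot h>|h|/2$. This gives (5) and (6) there. Inside the cap, $|M^\pm(h)-h|\le|h|/4$ and $\pm e\cdot h>3|h|/4$, which gives (5).

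By (4) and (5), each step multiplies the error by at most $1.3$. By (4) and (6), the factor is at most $0.3$ under the condition in (6).

Take $h\neq0$ small enough that (4) applies to two successive steps. Let $h_1$ be the error after $T^+$, and $h_2$ the error after the following $T^-$. By (4) and (5), $e\cdot h_1\ge-|h|/20$. There are two cases.

- If $|h_1|\le|h|/10$, then $|h_2|\le0.13|h|$.
- Otherwise $-e\cdot h_1\le|h_1|/2$. So (6) applies to $M^-$, and $|h_2|\le0.3|h_1|\le0.39|h|$.

The other order is symmetric. This proves part 1 and completes part 2.

**Step 4: The time-invariant map.** At a calm LM point of degree one, $T^+$ contracts the error by the factor $0.3$.

Conversely, $T^+$ satisfies Assumptions 4.1–4.2 on $\mathcal G_L$. It stabilizes the origin of $\frac L2(|x|^2-|y|^2)$, which has degree one. By Theorem 5.5, every isolated stationary point that it stabilizes has degree one. By Step 2, a tame one must also be calm LM.

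At a calm LM point of any degree, take a small $h\ne0$ with $|e\cdot h|\le|h|/2$. By (4) and (6), the next error satisfies

$$0.2|h|\le|h_1|\le0.3|h|,\qquad|e\cdot h_1|\le|h|/20\le|h_1|/4.$$

This truncated cone is therefore forward invariant and is attracted to $z^\star$. It has nonempty interior, which proves part 3.

**Step 5: Avoidance.** The use of a generic stepsize to preserve null sets under preimages also appears in Muşat & Boumal (2025).

Fix $f$ and let $U=\{z:F(z)\ne0\}$. By Rademacher's theorem, $V^\pm(f,\cdot)$ is differentiable almost everywhere on $U$. At each such point, $\det(I-\theta D_zV^\pm)$ is a nonzero polynomial in $\theta$, so it has at most $n$ roots. The sets

$$Z_\theta^\pm=\{z\in U:\det(I-\theta D_zV^\pm(f,z))=0\}$$

therefore overlap at most $n$ times for each sign. Since Lebesgue measure is $\sigma$-finite, only countably many of them have positive measure. Exclude the corresponding values of $\theta$.

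For every remaining $\theta$, the locally Lipschitz maps $T^\pm|_U$ have nonzero Jacobian almost everywhere. By the area formula, preimages of null sets under these maps are null.

By Step 2, a run can converge to an isolated tame stationary point that is not calm LM only by hitting it in finite time. All iterates before the first hit lie in $U$, because stationary points are fixed. There are countably many isolated stationary points. The initializations of such runs thus lie in a countable union of iterated preimages of a null set, which is null.

Finally, by continuity, the limit of any convergent run is fixed by $T^+$ and hence is stationary. If all stationary points are isolated and tame, the limit is calm LM for every initialization outside this null set. This proves part 4. $\square$
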